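# Autonomous quantum phase classification can take doubly exponentially many steps from a worst-case start

Claude

*Autonomous unpublished manuscript*

## Abstract

Srimahajariyapong *et al.* train quantum classifiers without measurements by Riemannian gradient descent on the unitary group. Their convergence rate assumes a Polyak–Łojasiewicz inequality, and their global guarantee covers two labels. We determine how far these results can be extended, for exact updates with step sizes at most $1/2$. With a fixed step size and any number of labels, training converges to an optimal classifier from the identity and from almost every other start. At fixed accuracy, and up to a factor set by the start, the number of iterations is at most doubly exponential in a polynomial of the dimension and the number of labels. Our main result is that the double exponential is necessary. We construct $N$ pure training states, with dimension and number of labels $O(N)$, on which the loss stays an absolute constant above its optimum for $2^{2^{\Omega(N)}}$ iterations. This holds for every start in a ball of radius $2^{-\mathrm{poly}(N)}$, so the expected training time from a Haar-random start is also doubly exponential. We do not claim the lower bound for the identity or for a typical random start.

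## I. Introduction

Autonomous quantum machine learning [1] replaces the classical optimizer by a circuit that carries out Riemannian gradient descent coherently. The circuit grows exponentially with the number of iterations, which makes that number the decisive resource.

Ref. [1] proves exponential decay of the loss when the run satisfies a Polyak–Łojasiewicz (PL) inequality, and its numerics suggest that the PL constant for phase classification is not small. It also argues for global convergence with two labels, from a Haar-random start and assuming that the iterates converge. It leaves open how the PL constant depends on the start. This raises the question: *how many iterations does the classifier need when no PL inequality is assumed?*

There is reason to hope for a small answer. Finding the best classifier is a semidefinite program [2], and the trained unitary is a full-rank Burer–Monteiro factorization of it [3]. We show that training indeed reaches the optimum from almost every start, for any number of labels. The worst-case time, however, is doubly exponential in the size of the training set, even at constant accuracy. We prove both the upper and the lower bound.

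The closest earlier lower bound known to us is due to Du *et al.* [4]. Gradient descent almost surely avoids strict saddles [5], but they construct a smooth function on which it visits one saddle per dimension, with geometrically growing delays. Their bound is singly exponential and holds for typical random starts. We borrow the idea of compounding delays. The new ingredient is an exactly flat family of saddles along which the same unstable directions can be reused exponentially many times, with almost no change in the loss.

For factorized problems, Refs. [6, 7] study slow convergence and degenerate growth near a minimizer, whereas our runs stay far from optimal. Related fixed-point iterations for optimal measurements appear in Refs. [8, 9]. The speed limits of Ref. [10] concern a different coherent training model and rest on barren plateaus or black-box landscapes. Our training sets are explicit and fit on $O(\log N)$ qubits.

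The proofs use several known tools. The upper bound uses the method of D'Acunto and Kurdyka for bounding the length of gradient trajectories [11]. The lower bound uses Belavkin's weighted square-root measurements [12], the computation of polynomials by planar linkages [13], and an exponentially long valley in the spirit of Nesterov's Chebyshev–Rosenbrock function [14].

## II. Framework

The training set consists of states $\rho_1,\dots,\rho_N$ on $\mathbb C^d$ with labels $y_i\in[Q]$. As in Ref. [1], a label register is prepared in $|\phi\rangle=Q^{-1/2}\sum_y|y\rangle$, and the loss is the average error probability
$$
\mathcal L(U)=1-\frac1N\sum_{i=1}^N\operatorname{Tr}\!\left[P_{y_i}U(\rho_i\otimes|\phi\rangle\langle\phi|)U^\dagger\right],\qquad P_y=\mathbb 1\otimes|y\rangle\langle y| .
$$
Its minimum is denoted by $\mathcal L_*$. Define
$$
R_y=\frac1N\sum_{i:\,y_i=y}\rho_i,\qquad V=U(\mathbb 1\otimes|\phi\rangle)=\sum_yK_y\otimes|y\rangle,\qquad Z=\sum_yK_yR_y\otimes|y\rangle .
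$$
The $K_y$ are the Kraus operators of the classifier, and $1-\mathcal L=\sum_y\operatorname{Tr}(K_yR_yK_y^\dagger)$. The Riemannian gradient of Ref. [1] is $-\Omega$, and its update rule reads
$$
U_{k+1}=e^{s_k\Omega_k}U_k,\qquad \Omega=ZV^\dagger-VZ^\dagger. \tag{1}
$$
Throughout, the update is exact and $0<s_k\le1/2$. This includes the whole step-size window of Ref. [1]. We write $g=\|\Omega\|_2$ for the Frobenius norm of the gradient and $t_k=\sum_{j<k}s_j$ for the training time. Unlabeled norms are operator norms.

Let $\sigma(U)$ be the smallest singular value among all the $K_y$. It equals $Q^{-1/2}$ at the identity and is positive for almost every $U$.

## III. Convergence and its cost

### A. Convergence guarantee

Our first result needs neither a PL inequality nor a restriction on the labels. It is proved in Appendix A.

**Theorem 1 (Global convergence).** *For every training set, every start with $\sigma=\sigma(U_0)>0$ and every $0<\epsilon<1$, we have $\mathcal L(U_k)\le\mathcal L_*+\epsilon$ whenever*
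$$
t_k\ \ge\ \log(2/\sigma)\,\exp\!\left(2^{\mathrm{poly}(d,Q)}\,\epsilon^{-3}\right).
$$
*If $t_k\to\infty$, then $U_k$ converges to a global minimizer.*

### B. Lower bound

The double exponential in Theorem 1 cannot be removed.

**Theorem 2 (Doubly exponential plateau).** *There are absolute constants $\epsilon_0,c_0,C_0>0$ with the following property. For every sufficiently large $m$, there are a training set of pure states with $N,Q,d\le C_0m$ and a unitary $U^\circ$ such that*
$$
\mathcal L(U_k)\ \ge\ \mathcal L_*+\epsilon_0\qquad\text{for all }k\le2^{2^{c_0m}} .
$$
*This holds for every start with $\|U_0-U^\circ\|_2\le2^{-m^{C_0}}$ and every sequence of step sizes in $(0,1/2]$.*

The proof occupies Appendices B–D. The center $U^\circ$ has $\sigma=0$, but closeness to it does not explain the delay. Most of the ball has $\sigma\ge2^{-\mathrm{poly}(m)}$, and Lemma 3 shows that such a run leaves the immediate neighborhood of its start in polynomial time.

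### C. Consequences

The PL inequality of Ref. [1] states that $\frac12g_k^2\ge\mu(\mathcal L(U_k)-\mathcal L_\infty)$ for all $k$, where $\mathcal L_\infty$ is the limiting loss of the run.

**Corollary 1 (Random starts and the PL constant).** *Fix a constant step size in $(0,1/2]$.*

1. *Consider the expected number of iterations needed to reach $\mathcal L<\mathcal L_*+\epsilon_0$ from a Haar-random start. Its supremum over training sets with $N,Q,d\le m$ lies between $2^{2^{\Omega(m)}}$ and $2^{2^{\mathrm{poly}(m)}}$.*
2. *For almost every start in the ball of Theorem 2, any PL constant of the run satisfies $\mu\le2^{-2^{\Omega(m)}}$.*

## IV. Description of the construction

A gradient step multiplies each $K_y$ on the right by a matrix close to the identity. A small singular value therefore grows or decays exponentially, and one that has decayed for a time $t$ needs a comparable time to return.

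We first build a constant-size problem, called a *rotor*, with a circle of saddle points. On this circle certain Kraus operators have rank one. At every angle, the second singular value of one of them is growing, so a rotor at rest eventually escapes. Averaged over a revolution, however, every second singular value decays. The rotor stays trapped as long as it turns steadily and each revolution takes a small fraction of the elapsed time.

The circle is exactly flat, so a force of order $1/t$ is enough to keep it turning. We supply this force with a *clock*, a linkage of $O(m)$ rotors that turn together. The linkage computes $e^{-c\psi}$ from the total angle $\psi$ turned so far, for $\psi$ up to $2^{m/3}$. A small penalty on this output drives the rotation, and each revolution lasts a constant factor longer than the previous one. Exponentially many revolutions then take doubly exponential time.

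## V. Discussion

Without an assumption such as the PL inequality, the worst-case guarantee for autonomous phase classification is doubly exponential in the problem size. This is so even for pure data, constant accuracy and a landscape on which almost every run succeeds.

The lower bound has clear limits. The data are finely tuned and do not come from a natural Hamiltonian. The constant $\epsilon_0$ is very small, and the number of labels grows with $m$. The expectation in Corollary 1 is driven by rare starts. We do not know whether the same behavior occurs from the identity or with a bounded number of labels. Finally, the result concerns exact updates. Noise is known to speed up escape from saddles [15], so compilation errors may shorten the plateau.

## References

1. K. Srimahajariyapong *et al.*, Autonomous quantum machine learning via Riemannian gradient-based optimization, arXiv:2611.27815.
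2. H. Yuen, R. Kennedy and M. Lax, IEEE Trans. Inf. Theory **21**, 125 (1975).
3. S. Burer and R. Monteiro, Math. Program. **95**, 329 (2003).
4. S. S. Du *et al.*, Gradient descent can take exponential time to escape saddle points, NeurIPS (2017).
5. J. D. Lee *et al.*, Math. Program. **176**, 311 (2019).
6. N. Xiong, L. Ding and S. S. Du, How over-parameterization slows down gradient descent in matrix sensing, arXiv:2310.01769.
7. L. Ding, Growth and error bounds for overparameterized Burer–Monteiro formulations of semidefinite programs, arXiv:2612.00572.
8. M. Ježek, J. Řeháček and J. Fiurášek, arXiv:quant-ph/0201109.
9. S. Ru, B. Li, W. Gao and L. Jiang, Generalized Reimpell–Werner iteration, arXiv:2609.40203.
10. A. Wesołowski, J. Eisert and L. Pira, Speed limits for coherent quantum learning, arXiv:2612.15679.
11. D. D'Acunto and K. Kurdyka, Bounding the length of gradient trajectories, Ann. Polon. Math. **127** (2021).
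12. V. P. Belavkin, Stochastics **1**, 315 (1975).
13. M. Kapovich and J. Millson, Topology **41**, 1051 (2002).
14. F. Jarre, On Nesterov's smooth Chebyshev–Rosenbrock function, Optim. Methods Softw. **28** (2013).
15. C. Jin *et al.*, How to escape saddle points efficiently, ICML (2017).
16. S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. (Springer, 2006), Chs. 7 and 14.
17. A. Edelman, SIAM J. Matrix Anal. Appl. **9**, 543 (1988).

## Appendix A: Proof of Theorem 1

Since $\sum_y\|R_y\|\le1$, we have $\|Z\|\le1$ and $\|VR_y-Z\|\le1$. As functions of $V$, the matrices $Z^\dagger V$ and $\Omega$ are Lipschitz in Frobenius norm, with constants $2$ and $4$.

**Lemma 1 (One step).** *A step of size $s$ moves $U$ by at most $sg$ and lowers the loss by at least $sg^2/2$. It replaces $K_y$ by $K_yT_y$, where*
$$
\|T_y-\mathbb 1\|\le s,\qquad T_y=\mathbb 1+s(R_y-Z^\dagger V)+O(s^2g). \tag{2}
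$$

*Proof.* The path $e^{u\Omega}U$ has speed $g$, and the loss has initial slope $-g^2$ along it. The second derivative is at most $\max_y\|[[P_y,\Omega],\Omega]\|\le2g^2$, which gives the decrease. Integrating the $y$-th block of $\Omega e^{u\Omega}V$ gives
$$
T_y=\mathbb 1+\int_0^s(R_yV^\dagger-Z^\dagger)e^{u\Omega}V\,du .
$$
Both estimates follow. ∎

**Lemma 2 (Length of a run).** $\sum_ks_kg_k\le2^{\mathrm{poly}(d,Q)}$.

*Proof.* We use a standard consequence of quantifier elimination and component bounds [16]. Suppose a subset of $\mathbb R^D$ is defined with one block of $D$ quantified variables and $\mathrm{poly}(D)$ real polynomials of bounded degree. Then it has at most $2^{\mathrm{poly}(D)}$ connected components.

Let $\varphi(u)$ be the minimum of $g$ on the level set $\mathcal L=u$, and let $U(u)$ be the lexicographically first minimizer. The set of all points $U(u)$ is defined in the above way, with $D=2d^2Q^2$, and has dimension at most one. Almost every hyperplane orthogonal to a coordinate axis therefore meets it in at most $2^{\mathrm{poly}(D)}$ points. All coordinates lie in $[-1,1]$, so its length is at most $2^{\mathrm{poly}(D)}$.

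The map $U(u)$ is piecewise smooth, and differentiating $\mathcal L(U(u))=u$ gives $1\le\varphi(u)\|U'(u)\|_2$. Hence $\int du/\varphi(u)\le2^{\mathrm{poly}(D)}$.

Along step $k$ the gradient norm is at most $3g_k$, so $\varphi\le3g_k$ on all levels crossed by that step. By Lemma 1, $s_kg_k$ is at most six times the integral of $1/\varphi$ over those levels. Summing over $k$ proves the claim. ∎

**Lemma 3 (Escape).** *Let $\varrho=c'\epsilon^2/d^4$ for a small absolute constant $c'$. Suppose that $\mathcal L(U_k)>\mathcal L_*+\epsilon$ and $\|V_j-V_k\|_2\le\varrho$ for $k\le j\le k'$. Then*
$$
t_{k'}-t_k\le\mathrm{poly}(d/\epsilon)\,\big(t_k+\log(2/\sigma)\big).
$$

*Proof.* If $g_k\ge8\varrho$, then every $g_j\ge4\varrho$, and Lemma 1 gives $t_{k'}-t_k\le\varrho^{-2}$. Otherwise every $g_j\le12\varrho$.

Let $H$ be the Hermitian part of $Z^\dagger V$ at step $k$, so that $\operatorname{Tr}H=1-\mathcal L(U_k)$. An optimal measurement $\{M_y\}$ satisfies $\sum_y\operatorname{Tr}M_y(R_y-H)>\epsilon$. Hence for some $y$, the matrix $A=R_y-H$ has an eigenvalue above $\epsilon/d$. The anti-Hermitian part of $Z^\dagger V$ is $-V^\dagger\Omega V/2$, so Eq. (2) gives $T_y=\mathbb 1+s_j(A+O(\varrho))$ at each of these steps.

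Choose $b\in[\epsilon/4d,3\epsilon/4d]$ at distance at least $\epsilon/8d^2$ from the spectrum of $A$. Each eigenvalue $a$ of $A$ satisfies $a\ge-2$, and therefore
$$
(1+sa)^2(a-b)\ge(1+sb)^2(a-b)+s(a-b)^2 .
$$
For small $c'$, the last term absorbs the error $O(s\varrho)$. The form $q(w)=\langle w,(A-b)w\rangle$ thus obeys $q(T_y^\dagger w)\ge(1+s_jb)^2q(w)$.

By Eq. (2), the smallest singular value of $K_{y,k}$ is at least $\sigma e^{-2t_k}$. A unit top eigenvector of $A$ can then be written as $K_{y,k}^\dagger x$ with $\|x\|\le e^{2t_k}/\sigma$. Following $K_{y,j}^\dagger x$ up to step $k'$ gives
$$
\frac{\epsilon}{4d}\,e^{b(t_{k'}-t_k)}\le q(K_{y,k'}^\dagger x)\le3e^{4t_k}/\sigma^2 .
$$
Taking logarithms completes the proof. ∎

*Proof of Theorem 1.* Divide the run into stages, each ending at the first iterate whose $V$ is farther than $\varrho$ from the beginning of the stage. By Lemma 2, there are at most $2^{\mathrm{poly}(d,Q)}\epsilon^{-2}$ stages. While the excess loss exceeds $\epsilon$, Lemma 3 shows that each stage multiplies $t+\log(2/\sigma)$ by at most $\mathrm{poly}(d/\epsilon)$. This gives the time bound. Lemma 2 also shows that the iterates converge. ∎

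## Appendix B: The clock

From now on, "poly" denotes a quantity bounded by a fixed polynomial in $m$, and $\kappa$ one bounded by a fixed polynomial in $m$ and $1+\psi$. A function is *tame* if its derivatives up to order four are poly. The notation $o(1)$ refers to $m\to\infty$, uniformly in $\psi$.

A *link* is a function of angles $\theta_0,\dots,\theta_{n-1}$ of the form $\sum_ac_ae^{iq_a\theta_a}$, with $c_a\in\mathbb C$ and $q_a\in\{1,2\}$.

**Lemma 4 (Clock).** *Fix small constants $c,\eta>0$. For large $m$, there are $n=\Theta(m)$ angles, links $r=(r_1,\dots,r_{(n-1)/2})$ and $z$, and a curve $\theta^*(\psi)$, $0\le\psi\le2^{m/3}$, with the following properties.*

1. *The coefficients are $O(1)$. The number of terms in a link, and of links containing a given angle, is bounded independently of $m,c,\eta$.*
2. *On the curve, $r=0$, $\theta_0^*=\psi$, and $d\theta_a^*/d\psi=1+O(\eta)$ for every $a$.*
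3. *On the curve, the Jacobian of $\theta\mapsto(\theta_0,r)$ has an inverse of norm at most $\kappa$.*
4. *Within distance $1/\mathrm{poly}$ of the curve, $z=e^{i\theta_0}\xi^2+\mathsf B_\theta r$, for a tame function $\xi(\theta)$ and a tame family of real-linear maps $\mathsf B_\theta$. On the curve, $\xi=(1+o(1))e^{-c\psi}$ and $d\xi/d\psi=-(c+o(1))\xi$.*

*Proof. Step 1: quadratic equations.* We take the logarithm of $\zeta=e^{i\psi}$ by repeated square roots, as in Briggs's method, and then exponentiate by repeated squaring. Consider the following equations in the complex unknowns $x,\xi,u_0,\dots,u_m,u_0',\dots,u_m'$, where $1\le j\le m$:
$$
\begin{aligned}
u_0&=x(\zeta-1), & xu_{j-1}&=xu_j+2^{-j-1}u_j^2, & x-iu_m&=1,\\
u_m'&=ic\,u_m, & xu'_{j-1}&=xu'_j+2^{-j-1}u_j'^{\,2}, & x\xi&=x+u_0' .
\end{aligned} \tag{3}
$$
Put $w_j=u_j/x$ and $w_j'=u_j'/x$. The recursion says that $1+2^{-(j-1)}w_{j-1}=(1+2^{-j}w_j)^2$, and likewise for $w'$. We take the solution
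$$
w_j=2^j(e^{i\psi/2^j}-1),\qquad x=\frac1{1-iw_m},\qquad \xi=(1+ic\,2^{-m}w_m)^{2^m}.
$$
Here $w_m=i\psi+o(1)$, so $x=(1+o(1))/(1+\psi)$ and $\xi$ behaves as claimed. We also have $|1+2^{-j}w_j|=1$ and $|1+2^{-j}w_j'|\le1$. It follows that $|w_j|,|w_j'|\le\psi$, with $\psi$-derivatives at most $1$. All unknowns in Eq. (3), and their $\psi$-derivatives, are therefore bounded by an absolute constant.

After division by powers of $x$, the linearized system is triangular in the order $w_0,\dots,w_m,x,w_m',\dots,w_0',\xi$. Each recursion step multiplies errors by a number of modulus at most one. The inverse Jacobian of Eq. (3) thus has norm at most $\kappa$.

*Step 2: conversion to links.* A *cell* is a pair of angles $(\theta,\theta')$, and its value is
$$
b=\left(\tfrac54e^{i\theta}+\tfrac34e^{i\theta'}\right)e^{-i\theta_0}.
$$
Each value near $1$ has two mirror-image configurations, and $b$ is a local coordinate on each branch. After multiplication by $e^{i\theta_0}$, a linear equation among cell values and one of $1$ or $\zeta=e^{i\theta_0}$ becomes a link equation.

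If $(\theta,\theta')$ and $(\tilde\theta,\tilde\theta')$ are the two configurations of value $b$, then
$$
\left(\tfrac54e^{i\theta}-\tfrac34e^{i\tilde\theta'}\right)e^{-i\theta_0}=1/\bar b .
$$
This is Peaucellier's inversion. It follows from $e^{i(\tilde\theta'-\theta_0)}=(b/\bar b)e^{-i(\theta'-\theta_0)}$. As in Ref. [13], inverting $1+w$ and $1-w$, averaging, and inverting again produces $1-w^2$. Polarization then gives products.

Store each unknown $u$ of Eq. (3), and also $\zeta$, in a cell of value $1+\eta u$. Compute the required products, and $\xi^2$, in auxiliary cells. Distribute $1$ and $x$ along chains of copies, so that each angle is used a bounded number of times. Each auxiliary cell has one defining link, and each equation in (3) gives one more. These links form $r$. Let $z$ be the link that reads off $e^{i\theta_0}\xi^2$.

All cell values are $1+O(\eta)$ with derivatives $O(\eta)$, which proves property 2. The auxiliary equations are triangular and have bounded depth apart from copying. Hence $\theta_0$, the stored unknowns and the auxiliary links form tame coordinates with a tame inverse. Property 3 now follows from Step 1. Finally, $z-e^{i\theta_0}\xi^2$ vanishes when the auxiliary links vanish, so Taylor's formula in these coordinates gives property 4. ∎

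## Appendix C: The training set

We construct unnormalized operators $R_y$ with total trace $\mathcal Z=\Theta(m)$. The actual data are $R_y/\mathcal Z$, so working with $R_y$ amounts to dividing every step size by $\mathcal Z$. To place the data on qubits, embed them in the next power-of-two dimension and restrict $V$ to their span.

The constants $\gamma,\alpha,\gamma_0,L,\eta,c,\ell,\tau$ introduced below are fixed in that order. We take $\gamma$ close to $1$, $L$ large, and the others small. The symbols $\approx$ and $\gtrapprox$ hide factors that these choices and large $m$ bring arbitrarily close to $1$. Lastly, $\delta=m^{-C_1}$ with $C_1$ large. None of the bounds poly and $\kappa$ depends on $C_1$.

### 1. A reduced loss

We take $R_y=E_yW_yE_y^\dagger$, where $E_y$ has one or two columns and $W_y\succ0$. Set
$$
A_y=K_yE_yW_y,\qquad X_y=A_y^\dagger A_y,\qquad \mathcal A(X)=\sum_yE_yX_yE_y^\dagger .
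$$
The blocks of $Z$ are $A_yE_y^\dagger$, and $Z^\dagger Z=\mathcal A(X)$. For a constant $f^\circ$ chosen below, define
$$
f(V)=f^\circ-\sum_y\operatorname{Tr}K_yR_yK_y^\dagger,\qquad 
\Psi(X)=f^\circ+\sum_y\operatorname{Tr}W_y^{-1}X_y-2\operatorname{Tr}\sqrt{\mathcal A(X)} .
$$
Thus $f$ equals $\mathcal Z\mathcal L$ up to a constant.

Completing the square shows that $f(V)$ is the minimum, over arbitrary $A$, of $f^\circ+\sum_y\operatorname{Tr}W_y^{-1}X_y-2\operatorname{Re}\langle V,Z\rangle$. Minimizing this expression over $V$ instead gives $\Psi(X)$, attained at the polar factor $\hat V=Z|Z|^{-1}$. Therefore
$$
f(V)=\Psi(X)+\big\|(V-\hat V)|Z|^{1/2}\big\|_2^2,\qquad d\Psi=2\operatorname{Re}\langle V-\hat V,dZ\rangle, \tag{4}
$$
where the differential refers to variations of $A$. Moreover, $f(\hat V)\le\Psi(X)$ for every $A$ with $\mathcal A(X)\succ0$.

We measure lengths in $X$ by the shortest corresponding motion of $Z$ in Frobenius norm.

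### 2. Rotors

Let $J=\begin{pmatrix}0&0\\1&0\end{pmatrix}$, and define
$$
\begin{aligned}
\Pi(\vartheta)&=\mathbb 1+e^{i\vartheta}J+e^{-i\vartheta}J^\dagger, & \Gamma&=\gamma_0\big(\mathbb 1+\gamma(J+J^\dagger)\big),\\
Y(\vartheta)&=(1-2\alpha\cos\vartheta)\,\Pi(\vartheta), & S(\vartheta)&=(2\cos\vartheta-4\alpha)\,\Pi(\vartheta+\pi).
\end{aligned}
$$
Then $Y$ is positive semidefinite of rank one, and $SY=0$. The coefficients of $e^{iq\vartheta}$ include
$$
Y_0=\mathbb 1-\alpha(J+J^\dagger),\quad Y_1=J-\alpha\mathbb 1,\quad Y_2=-\alpha J,\quad S_1=\mathbb 1+4\alpha J,\quad S_2=-J .
$$
The rank-one matrices
$$
D_1=\begin{pmatrix}1&0\\2\alpha&0\end{pmatrix},\qquad D_2=\begin{pmatrix}0&0\\2\alpha&1\end{pmatrix},\qquad D_3=-J
$$
satisfy
$$
D_1+D_2=S_1,\quad D_3=S_2,\quad \operatorname{Tr}D_1^\dagger Y_1=\operatorname{Tr}D_2^\dagger Y_1=\operatorname{Tr}D_3^\dagger Y_2=\alpha . \tag{5}
$$
We also have
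$$
\operatorname{Tr}\Gamma^{-1}S(\vartheta)=\frac{4F(\vartheta)}{\gamma_0(1-\gamma^2)},\qquad F(\vartheta)=(\cos\vartheta-2\alpha)(1+\gamma\cos\vartheta).
$$
At $\gamma=1$ and $\alpha=0$, the positive and negative parts of $F$ have integrals $2\pm\pi/2$. We may therefore assume
$$
\int_0^{2\pi}F_+\ge3.4,\qquad \int_0^{2\pi}F_-\le0.6 . \tag{6}
$$

For each angle $\theta_a$ of Lemma 4, introduce $10L$ labels $y=(a,j,l)$, with $j\in\mathbb Z_5$ and $l\in\mathbb Z_{2L}$. We call these labels *rods*. Together they form rotor $a$. Their intended values are
$$
X_y(\theta)=Y(\vartheta_y),\qquad \vartheta_y=\theta_a-2\pi j/5 .
$$
Put $\omega=e^{2\pi i/5}$ and $\hat X_a(q)=\frac1{10L}\sum_{j,l}\omega^{qj}X_{ajl}$. At the intended values, $\hat X_a(q)=e^{iq\theta_a}Y_q$ for $q=0,1,2$.

### 3. Registers

The Hilbert space is a direct sum of subspaces of dimension one or two, called *registers*. We specify each $E_y$ by its rows in them. Rows that are not mentioned are zero.

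Let $D=bb'^\dagger$ with $\|b\|=\|b'\|$. A two-dimensional register *reads* $(q,D)$ from rotor $a$ if the rows of $E_{ajl}$ in it are $\omega^{qj}b^\dagger$ and $b'^\dagger$. This adds $10L\operatorname{Tr}D^\dagger\hat X_a(q)$ to the upper off-diagonal entry of $\mathcal A(X)$ in that register. There are five kinds of registers.

- **Stress registers.** Each rotor has three, reading $(1,\beta D_1)$, $(1,\beta D_2)$ and $(2,\beta D_3)$, where $\beta=\tau/[5L\alpha(1-\tau^2)^2]$.
- **Pinning registers.** Each rotor has three for each $q=0,1,2$. They read small rank-one matrices that span the orthogonal complement of $Y_q$. Such matrices exist for every nonzero $2\times2$ matrix, as one checks on $\mathbb 1$ and $J$.
- **Scale registers.** Each rotor has one, of dimension one, in which its rods have the row $(10L)^{-1/2}(1,0)$.
- **Link registers.** There is one for each component of $r$ and one for $\delta z$. It reads multiples of $J$ from the rotors involved, chosen so that its off-diagonal entry at $X(\theta)$ equals the link. We first multiply $r$ by a small constant to make these rows small.
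- **Private registers.** Each pair $(a,j)$ has $L+1$, of dimension two. Let $\Gamma_a'$ be the contribution of all previous rows to $E_{ajl}^\dagger E_{ajl}$. Our choices ensure $\Gamma'_a\preceq\Gamma/2$. The block of $E_{ajl}$ in each private register is $[(\Gamma-\Gamma_a')/(L+1)]^{1/2}$.

Thus $E_y^\dagger E_y=\Gamma$ for every rod.

For each $(a,j)$, number its private registers $0,\dots,L$, and give the other registers it touches distinct numbers in $L+1,\dots,2L-1$. Multiply the rows of $E_{ajl}$ in register number $u$ by $e^{i\pi ul/L}$. If $X_{ajl}$ does not depend on $l$, all blocks of $\mathcal A(X)$ between different registers now vanish. Conversely, the blocks between private registers determine all nonzero Fourier modes of $l\mapsto X_{ajl}$.

Define $\Lambda(\theta)$ to be the identity outside the stress registers. On a stress register reading frequency $q$ from rotor $a$, set
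$$
\Lambda^{-1}=\begin{pmatrix}1&-\tau e^{iq\theta_a}\\-\tau e^{-iq\theta_a}&1\end{pmatrix},\quad\text{so that}\quad
\Lambda^2=\frac1{(1-\tau^2)^2}\begin{pmatrix}1+\tau^2&2\tau e^{iq\theta_a}\\2\tau e^{-iq\theta_a}&1+\tau^2\end{pmatrix}.
$$
Let $f^\circ=\operatorname{Tr}\Lambda(\theta)$, which does not depend on $\theta$.

Finally, add labels called *fillers*: one for each private register, and one for each coordinate of every stress, pinning and link register. For a filler, $E_y$ is the inclusion of its subspace and $W_y=\mathbb 1$. Define $X_y(\theta)$ so that $\mathcal A(X(\theta))$ and $\Lambda(\theta)^2$ have the same compression to this subspace. The rods' contributions are small, so $X_y(\theta)\succeq\mathbb 1/2$.

For rods, set $W_y^{-1}=\Gamma+\lambda S_0$, where $S_0$ is the mean of $S$ and $\lambda=\beta\tau=\Theta(\tau^2)$.

### 4. Properties

Put $S_y(\theta)=\lambda S(\vartheta_y)$ for rods and $S_y(\theta)=0$ for fillers. By Eq. (5), the following identities hold exactly for every $\theta$:
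$$
\mathcal A(X(\theta))=\Lambda(\theta)^2+\mathcal R,\qquad W_y^{-1}=E_y^\dagger\Lambda(\theta)^{-1}E_y+S_y(\theta). \tag{7}
$$
Here $\mathcal R$ consists of the off-diagonal entries $r(\theta)$ and $\delta z(\theta)$ in the link registers, and their conjugates. Substituting the second identity into $\Psi$ gives, for all $X$ and $\theta$,
$$
\Psi(X)=\sum_y\operatorname{Tr}S_y(\theta)X_y+\Big\|\Lambda(\theta)^{-1/2}\Big(\sqrt{\mathcal A(X)}-\Lambda(\theta)\Big)\Big\|_2^2 . \tag{8}
$$

**Lemma 5 (Basic properties).** *For suitable, arbitrarily small $\tau$:*

1. *The operators $R_y/\mathcal Z$ come from a training set of pure states with $N,Q,d=O(m)$.*
2. $\min f\le-n\tau^2$.
3. *For a rod, the two largest eigenvalues of $R_y-\Lambda(\theta)$ sum to $-\lambda'(F(\vartheta_y)+O(\tau))$, where $\lambda'=4\lambda/[\gamma_0(1-\gamma^2)]$.*
4. *The curve $X(\theta^*(\psi))$ has speed $\approx v:=\sqrt{5nL\gamma_0}$, and so does its rod component.*

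*Proof.* (1) Fillers have integer trace. All rods have trace $\operatorname{Tr}\Gamma(\Gamma+\lambda S_0)^{-1}$, a nonconstant rational function of $\lambda$. Choose $\tau$ so that this trace is rational. A constant multiple of each $R_y$ then has an integer trace that is at least its rank. Such a matrix is a sum of that many pure states, obtained by applying a discrete Fourier transform to its weighted eigenvectors.

(2) Let $\bar X$ be the average of $X(\theta)$ over the torus. Eq. (7) gives $\sum_y\operatorname{Tr}W_y^{-1}\bar X_y=f^\circ$. All off-diagonal entries of $\mathcal A(X(\theta))$ average to zero. Hence
$$
\min f\le\Psi(\bar X)=-12n\,\frac{\sqrt{1+\tau^2}-1}{1-\tau^2}\le-n\tau^2 .
$$

(3) The matrix $\Lambda-\mathbb 1$ has norm $O(\tau)$ and is supported on the stress registers, where $E_y$ has norm $O(\sqrt\tau)$. On these registers $\Lambda=2-\Lambda^{-1}+O(\tau^2)$. By Eq. (7), the compression of $R_y-\Lambda$ to the range of $E_y$ is therefore $-\Gamma^{-1/2}S_y\Gamma^{-1/2}+O(\tau^3)$. The complementary block is at most $-1/2$, and the off-diagonal block is $O(\tau^{3/2})$. The off-diagonal block shifts the top two eigenvalues by $O(\tau^3)$.

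(4) At $\alpha=0$, we have $Y=bb^\dagger$ with $b=(e^{-i\vartheta/2},e^{i\vartheta/2})^T$. Since $b^\dagger\Gamma\dot b$ is real, the squared speed of a rod is $\dot b^\dagger\Gamma\dot b=\gamma_0(1-\gamma\cos\vartheta)/2$. Its sum over a rotor is $5L\gamma_0$. Small $\alpha$ and $\eta$ change this by a factor $\approx1$. Among the fillers only the private ones move, and they add $O(L\gamma_0^2)$ per rotor. ∎

Let $\mathcal N$ be the manifold of those $X$ whose rods have rank one and whose fillers are positive definite. Near the torus $\{X(\theta)\}$ we use coordinates $(\theta,\nu)$ on $\mathcal N$. They consist of tubular coordinates around the circle of each rotor, together with the differences $X_y-X_y(\theta)$ for the fillers. Put
$$
\mathbf e=(\nu,r),\qquad p=\delta e^{i\theta_0}\xi^2 .
$$

**Lemma 6 (Normal form).** *Within distance $1/\mathrm{poly}$ of the curve in $\mathcal N$,*
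$$
\Psi=\mathcal Q_\theta(\mathbf e)+\tfrac12\,|p+\delta\,\mathsf C_\theta\mathbf e|^2+\mathcal E(\theta,\mathbf e,p). \tag{9}
$$
*Here $\mathcal Q_\theta$ is a quadratic form with $\mathcal Q_\theta(\mathbf e)\ge c'|\mathbf e|^2$ for a constant $c'>0$, the map $\mathsf C_\theta$ is real-linear, and $\mathcal E$ vanishes to third order at $(\mathbf e,p)=0$. All three are tame.*

*Proof.* Consider a tangent vector to the rod variables of one rotor. Suppose it preserves the blocks between private registers, the off-diagonal pinning entries and the scale entry. Then it does not depend on $l$, it fixes $\hat X_a(0)$, and it changes $\hat X_a(q)$ by a complex multiple of $Y_q$ for $q=1,2$. It therefore lies along the four-dimensional affine hull of the rotor's circle.

Tangency to the rank-one manifold requires that the functionals $X\mapsto\operatorname{Tr}\Pi(\vartheta_y+\pi)X_y$ vanish on this vector. At the point of the circle with angle $\theta'$, these functionals take the values
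$$
2\big(1-2\alpha\cos(\theta'-2\pi j/5)\big)\big(1-\cos(\theta'-\theta_a)\big).
$$
As $j$ varies, they span a three-dimensional space of functions containing no nonzero constant. So only one direction survives, the tangent to the circle.

By compactness, the listed entries control the normal displacement of the rods, with a constant independent of $\tau$ and $m$. The fillers and $r$ are then controlled by their own entries, because each rotor touches boundedly many registers and conversely. To first order, the entries of $\Delta=\mathcal A(X)-\Lambda(\theta)^2$ other than the one carrying $\delta z$ thus have norm at least a constant times $|\mathbf e|$. By Lemma 4(4), the remaining entry is $p+\delta\mathsf C_\theta\mathbf e$ to first order.

Now expand Eq. (8), treating $\theta,\mathbf e,p$ as independent variables. In an eigenbasis of $\Lambda$, with eigenvalues $\Lambda_u$, the second term has quadratic part
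$$
\sum_{u,u'}\frac{|\Delta_{uu'}|^2}{\Lambda_u(\Lambda_u+\Lambda_{u'})^{2}}.
$$
The entry carrying $\delta z$ and its conjugate contribute $\frac12|p+\delta\mathsf C_\theta\mathbf e|^2$. The first term of Eq. (8) is $O(\lambda|\nu|^2)$ on $\mathcal N$, since $S_y(\theta)X_y(\theta)=0$ and the rods have rank one. For small $\tau$ it is absorbed into $\mathcal Q_\theta$. ∎

## Appendix D: Training dynamics

### 1. Estimates on the plateau

By Lemma 4(3) and the inverse function theorem, $(\psi,\mathbf e)$ are coordinates along the curve for $|\mathbf e|\le1/\kappa$. Here $\psi$ is the continuous real lift of $\theta_0$. The first two derivatives of this parametrization are at most $\kappa$. Define
$$
\Phi(\psi)=\tfrac12\delta^2e^{-4c\psi}.
$$
For each fixed $b>0$, we have $\kappa\Phi^b\le\delta^{2b}\,\mathrm{poly}$. We take $C_1$ so large that all such error terms below are $o(1)$.

Let $h$ be the maximum over rods of $\|\wedge^2K_y\|$, the product of the two largest singular values of $K_y$. Let $\tilde X$ be obtained from $X$ by discarding the smaller eigenvalue of each rod. We say that $V$ is *on the plateau* if $\tilde X$ has coordinates $(\psi,\mathbf e)$ with
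$$
|\mathbf e|\le\Phi^{1/3},\qquad h\le\Phi^2,\qquad f\le2\Phi .
$$

**Lemma 7.** *On the plateau:*

1. *$f\ge(1-o(1))\Phi$. Both $|\mathbf e|$ and $g$ are $O(\sqrt\Phi)$, and $Z^\dagger V=\Lambda(\theta^*(\psi))+o(1)$.*
2. *If $g\le\Phi^{3/4}$, then $f=(1+o(1))\Phi$.*
3. $g\gtrapprox4c\Phi/(\sqrt2\,v)$.

*Proof.* Passing from $X$ to $\tilde X$ changes $Z$, $\Psi$ and the gradient of $\Psi$ by at most $\Phi^2\,\mathrm{poly}$. This is negligible in every estimate below.

Eq. (4) gives $\Psi\le2\Phi$, so Eq. (9) gives $|\mathbf e|=O(\sqrt\Phi)$. Hence $\xi$ and $\partial_\psi\xi$ differ from their values on the curve by $\kappa\sqrt\Phi=o(e^{-c\psi})$. It follows that
$$
\tfrac12|p|^2=(1+o(1))\Phi,\quad \partial_\psi\tfrac12|p|^2=-(4c+o(1))\Phi,\quad |\partial_\psi p|=O(\sqrt\Phi),\quad |\partial_{\mathbf e}p|\le\delta\,\mathrm{poly}. \tag{10}
$$
Eqs. (9) and (10) now give $f\ge\Psi\ge(1-o(1))\Phi$.

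Put $B=\hat V-V$. We have $|Z|=\Lambda+o(1)=\mathbb 1+O(\tau)$, so Eq. (4) gives $\|B\|_2=O(\sqrt\Phi)$. Together with
$$
\Omega=B|Z|V^\dagger-V|Z|B^\dagger,
$$
this proves the rest of part 1.

The Hermitian part of $V^\dagger B$ is $-B^\dagger B/2$. Therefore
$$
\|BV^\dagger-VB^\dagger\|_2^2=2\|B\|_2^2-2\operatorname{Re}\operatorname{Tr}\big[(V^\dagger B)^2\big]\ge(2-o(1))\|B\|_2^2 ,
$$
and $g\gtrapprox\sqrt2\|B\|_2$. Eq. (4) then yields
$$
f=\Psi+O(g^2),\qquad \sqrt2\,g\gtrapprox\|\nabla\Psi\|. \tag{11}
$$

Suppose that $g\le\Phi^{3/4}$. Differentiating Eq. (9) in the coordinates $(\psi,\mathbf e)$ gives
$$
\mathbf e\cdot\partial_{\mathbf e}\Psi\ge2c'|\mathbf e|^2-|\mathbf e|\big(\delta\sqrt\Phi\,\mathrm{poly}+\kappa\Phi\big).
$$
By Eq. (11), $|\partial_{\mathbf e}\Psi|\le\kappa\Phi^{3/4}$. Hence $|\mathbf e|\le\sqrt{\delta\Phi}\,\mathrm{poly}$, and part 2 follows from Eqs. (9)–(11).

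Next, $\partial_\psi\theta=d\theta^*/d\psi+O(\kappa|\mathbf e|)$ has norm poly. Apart from $\frac12|p|^2$, all terms of Eq. (9) therefore have $\psi$-derivative at most
$$
\big(|\mathbf e|^2+|\mathbf e|\sqrt\Phi+\Phi^{3/2}\big)\,\mathrm{poly}=o(\Phi).
$$
So $\partial_\psi\Psi=-(4c+o(1))\Phi$. The vector $\partial_\psi$ has length $\approx v$, and Eq. (11) gives part 3. If $g>\Phi^{3/4}$, part 3 is immediate. ∎

On the plateau, $\|R_y\|\approx1$ and $\|Z\|\approx1$, so the second derivative of $f$ along a step is $O(g^2)$. The rescaled step sizes $s$ are $O(1/m)$. A step therefore lowers $f$ by $\approx sg^2$, and it moves $Z$ by at most $\max_y\|R_y\|\,sg\approx sg$.

The integral formula for $T_y$ and Lemma 7(1) give $T_y=\mathbb 1+s(R_y-\Lambda+o(1))$. Since $\|\wedge^2\cdot\|$ is submultiplicative, Lemma 5(3) shows that one step changes each rod according to
$$
\|\wedge^2K_y^{+}\|\le\|\wedge^2K_y\|\,\exp\!\big[-\lambda's\,(F(\vartheta_y)+O(\tau))\big]. \tag{12}
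$$

### 2. Proof of Theorem 2

*The start.* Factor $X(\theta^*(1))$ as $A_y^\dagger A_y$. Let $V^\circ$ be the polar factor of the resulting $Z$, and extend it to a unitary $U^\circ$. Its rods have rank one, and $f(V^\circ)\le(1+o(1))\Phi(1)$. By Eq. (7), the value of $X$ at $V^\circ$ is within $\sqrt\Phi\,\mathrm{poly}$ of $X(\theta^*(1))$.

For large $C_0$, every start in the stated ball is thus on the plateau. It has $\psi_0=1+o(1)$, $f_0=(1+o(1))\Phi(\psi_0)$ and $h_0\le2^{-m^{C_0}}$.

We prove by induction that the run stays on the plateau until $\psi$ reaches $2^{m/3}-1$. Suppose it has done so through step $k$.

*The loss determines the angle.* Define $\chi_j$ by $f_j=\Phi(\chi_j)$. This sequence is nondecreasing. We claim that $\psi_j=\chi_j+o(1)$ for all $j\le k$.

Lemma 7(1) gives $\chi_j\le\psi_j+o(1)$. The reverse inequality holds at $j=0$ and, by Lemma 7(2), whenever $g_j\le\Phi^{3/4}$. All other steps together have length at most
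$$
\sum s_jg_j\le O(1)\sum_j\frac{f_j-f_{j+1}}{f_j^{3/4}}=O(f_0^{1/4})=o(1).
$$
Comparing with the most recent index of the first kind proves the claim. In particular, each step changes $\chi$ by $o(1)$.

*The rotation is steady.* Divide the $\chi$-axis, starting at $\chi_0$, into revolutions of length $2\pi$. Subdivide these into intervals of length $\ell$. Crossing one interval lowers $f$ by $\approx4c\ell\Phi$. By Lemma 7(3), the time spent in it is at most $\approx2\ell v^2/(4c\Phi)$.

By Lemma 5(4), for small $\ell$, a crossing also moves $Z$ by a distance $\gtrapprox v\ell$. The inequality $(\sum sg)^2\le(\sum s)(\sum sg^2)$ shows that this takes time $\gtrapprox\ell v^2/(4c\Phi)$.

Let $\Theta_j$ be the value of $v^2/(4c\Phi)$ at the beginning of revolution $j$. Our choice of constants ensures $\Theta_{j+1}/\Theta_j=e^{8\pi c}\le1.1$. It also ensures that each interval of revolution $j$ takes time at most $2.7\,\ell\Theta_j$, and at least $0.9\,\ell\Theta_j$ if it has been completed.

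*The second singular values stay small.* Within one revolution, each $\vartheta_y$ equals $\chi$ plus a constant, up to an error $O(\eta)$. By Eqs. (6) and (12), a complete revolution lowers $\log\|\wedge^2K_y\|$ by at least
$$
\lambda'\Theta_j\big(0.9\cdot3.4-2.7\cdot0.6-O(\eta+\ell+\tau)\big)\ \ge\ \lambda'\Theta_j .
$$
An incomplete revolution raises it by at most $2\lambda'\Theta_j$. For $j\ge3$, we have $\Theta_{j-1}+\Theta_{j-2}+\Theta_{j-3}\ge2.4\,\Theta_j$. For $j\le2$, we have $2.4\,\Theta_j\le3\Theta_0$. If step $k$ lies in revolution $j$, then in either case
$$
h_k\le h_0\exp\big(3\lambda'\Theta_0-0.4\,\lambda'\Theta_j\big).
$$
The number $\Theta_0$ is polynomial in $m$. For large $C_0$ we conclude that $h_k\le e^{-0.4\lambda'\Theta_j}\le\Phi^3$.

*Closing the induction.* The next step moves $Z$ by $O(\sqrt\Phi)$. It gives
$$
|\mathbf e_{k+1}|\le\kappa\sqrt\Phi,\qquad h_{k+1}\le2\Phi^3,\qquad f_{k+1}\le(1+o(1))\Phi(\psi_{k+1}).
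$$
Hence step $k+1$ is on the plateau.

Before $\psi$ reaches $2^{m/3}-1$, the run must complete an interval that takes time at least $\exp(\Omega(2^{m/3}))$, and hence at least that many steps. Until then $f>0$. By Lemma 5(2),
$$
\mathcal L(U_k)-\mathcal L_*\ge n\tau^2/\mathcal Z ,
$$
which is bounded below by an absolute constant $\epsilon_0>0$. ∎

### 3. Proof of Corollary 1

The ball of Theorem 2 has Haar measure at least $2^{-\mathrm{poly}(m)}$. This gives the lower bound on the expectation.

For the upper bound, write a Haar-random $V$ as the polar factor of a standard complex Gaussian matrix $G$ with $d\times d$ blocks $G_y$. Then $\sigma\ge\min_y\sigma_{\min}(G_y)/\|G\|$. Since $\Pr[\sigma_{\min}(G_y)\le x]\le dx^2$ [17], we have $\mathbb E\log(2/\sigma)\le\mathrm{poly}(m)$. Theorem 1 with $\epsilon=\epsilon_0/2$ completes part 1.

For part 2, almost every start has $\mathcal L_\infty=\mathcal L_*$ by Theorem 1. The PL inequality and Lemma 1 then give $\mathcal L(U_k)-\mathcal L_*\le e^{-\mu t_k}$. Taking $k=\lfloor2^{2^{c_0m}}\rfloor$ in Theorem 2 yields $\mu\le\log(1/\epsilon_0)/t_k=2^{-2^{\Omega(m)}}$. ∎
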